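# The approximability of robust auction design with ambiguity averse buyers

Claude

*Autonomous unpublished manuscript*

**Abstract** A seller offers one good to buyers with independent values in $\{1,\dots,m\}$. The value distribution is only known to lie in a finite set of priors, and all parties maximize worst case expected payoff. We determine how well the optimal direct mechanism can be approximated in polynomial time. Let $\delta$ bound the total variation distance between a buyer's beliefs about her rivals, and let $H_m\approx\ln m$ be the harmonic number. A Vickrey auction with random reserve prices is within a factor $\delta H_m+3$ of optimal. For every fixed $\delta>0$, the factor $(1-\varepsilon)\delta H_m$ is NP-hard to achieve, already with two buyers. When the buyers are identically distributed, this lower bound holds for symmetric mechanisms, and hence for the mixed integer program of Koçyiğit, Bayrak and Pınar. The threshold drops to a constant if the seller may pay subsidies and may draw the auction publicly before bidding starts. For a fixed number of buyers, we compute a lottery that earns half as much as the best one, and we rule out a polynomial time approximation scheme unless P = NP.

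**Keywords** Optimal auction design · Ambiguity · Multiple priors · Hardness of approximation · Randomization

## 1 Introduction

When buyers' values are independent and their distribution is known, the best auction is easy to describe and to compute (Myerson 1981). Often the participants can only narrow the distribution down to a set $\mathcal P$ of priors. Ambiguity averse participants then judge each action by its worst expected outcome over $\mathcal P$.

Koçyiğit et al. (2018) wrote the resulting design problem as a mixed integer program. They found no recognizable auction in its solutions and developed a numerical method, which they tested on instances with at most seven types. This leaves a basic question. Is there a tractable theory behind the program, at least an approximate one, or does ambiguity aversion make the sale of a single good intractable?

We answer this question with matching upper and lower bounds. The difficulty has a specific source. The information rent that a report creates depends on the prior under which that report is least likely to win. The seller therefore has to assign a prior to every type, and this assignment can encode a coloring problem.

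Section 2 reviews related work. Section 3 treats direct mechanisms, Sect. 4 treats public lotteries over them, and Sect. 5 concludes. Throughout, mechanisms are static and buyers make pure reports. Our contributions are the following.

1. We find the approximability threshold, including its leading constant, at every fixed level $\delta$ of ambiguity. The factor $\delta H_m+3$ is achievable for any number of buyers (Theorem 1), and $(1-\varepsilon)\delta H_m$ is NP-hard for two (Theorem 2). For identically distributed buyers the lower bound concerns symmetric mechanisms. Both bounds hold with or without subsidies.
2. We show that two customary restrictions, to a single direct mechanism and to a symmetric one, can each cost a factor of order $\delta\ln m$ in revenue (Corollary 1).
3. With subsidies and a fixed number of buyers, we compute a lottery of likelihood ratio auctions that is within a factor 2 of the best lottery. An ambiguity neutral seller obtains this factor without a lottery (Theorem 3).
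4. Some hardness remains in both cases. Unless P = NP, lotteries admit no polynomial time approximation scheme (Theorem 4). The problem of the ambiguity neutral seller is NP-hard with two buyers who may be distributed differently (Theorem 5).

## 2 Literature review

Maxmin expected utility is due to Gilboa and Schmeidler (1989). Bose et al. (2006) brought it into optimal auction design. They showed that fully insuring the buyers is optimal when the buyers face at least as much ambiguity as the seller, and they solved the contamination model. Bodoh-Creed (2012) and Wolitzky (2016) developed envelope conditions. Baik and Hwang (2021) treated sets of priors defined by a divergence, and Gershkov et al. (2022) treated a related class of non-expected utility preferences. Our Lemma 1 is a discrete version of the payment results of Bose et al. and of Baik and Hwang.

The closest work is Koçyiğit et al. (2018), whose model with finitely many arbitrary priors we adopt. We know of no earlier hardness result or approximation guarantee for it. Dynamic mechanisms (Bose and Daripa 2009) and deliberately ambiguous ones (Bose and Renou 2014; Di Tillio et al. 2017) can achieve more than direct mechanisms. Our lotteries have known probabilities, and each buyer moves once.

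Chung and Ely (2007) and Bachrach et al. (2026) give worst case justifications of dominant strategy auctions for expected utility buyers. Theorems 1 and 2 give a computational justification for maxmin buyers. For expected utility buyers with correlated values, optimal randomized dominant strategy auctions can be computed by linear programming (Dobzinski et al. 2011).

We borrow several tools. Reserve prices applied after the highest bidder is selected appear in Dhangwatnotai et al. (2015). The harmonic price distribution is standard in prior-free pricing; see Eren and Maglaras (2010). Splitting revenue between the highest bidder and the others is the lookahead argument of Ronen (2001). Our main reduction starts from a theorem of Guruswami and Lee (2018).

## 3 Auction design problem with a direct mechanism

### 3.1 Formulation

There are $n\ge2$ buyers with values in $T=\{1,\dots,m\}$. The two highest entries of a profile $t\in T^n$ are $t_{(1)}\ge t_{(2)}$. The input is a finite set $\mathcal P$ of product distributions $f=f^1\times\dots\times f^n$, with positive rational probabilities. The buyers are *identical* if $f^1=\dots=f^n$ in every prior. Whatever her value, buyer $i$ holds the set of beliefs $\{f^{-i}:f\in\mathcal P\}$ about her rivals.

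A mechanism consists of allocations $a_i(t)\ge0$ with $\sum_i a_i(t)\le1$ and payments $p_i(t)\in\mathbb R$. A negative payment is a subsidy. Let $A_{i,f}(v)$ and $P_{i,f}(v)$ be the expectations of $a_i(v,t_{-i})$ and $p_i(v,t_{-i})$ under $f^{-i}$. The mechanism is *feasible* if, for all $i$ and all $v,w\in T$,

$$U_i(v):=\min_{f\in\mathcal P}\{vA_{i,f}(v)-P_{i,f}(v)\}\ \ge\ \max\Big\{0,\ \min_{f\in\mathcal P}\{vA_{i,f}(w)-P_{i,f}(w)\}\Big\}. \tag{1}$$

It is *ex post individually rational* if $t_ia_i(t)\ge p_i(t)$ at every profile. Its revenue under $g\in\mathcal P$ is $\mathrm{Rev}_g=E_g\sum_ip_i(t)$. Let $\mathrm{OPT}$ be the supremum of $\min_g\mathrm{Rev}_g$ over feasible mechanisms.

For identical buyers, $\mathrm{OPT}_{\rm sym}$ is the same supremum over *symmetric* mechanisms, in which permuting the reports permutes the outcome. Program (22)–(27) of Koçyiğit et al. (2018) is the case of two identical buyers, symmetric mechanisms and nonnegative payments, with revenue counted per buyer.

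A *public lottery* is a finitely supported distribution over feasible mechanisms. The draw is announced before the buyers report, and the seller evaluates the lottery before the draw. Let $\mathrm{LOT}$ be the supremum of $\min_gE[\mathrm{Rev}_g]$ over lotteries.

Finally, define the worst case surplus, the level of ambiguity and the harmonic number by

$$W=\min_{g\in\mathcal P}E_g\,t_{(1)},\qquad \delta(\mathcal P)=\max_i\max_{f,g\in\mathcal P}d_{\rm TV}(f^{-i},g^{-i}),\qquad H_m=\sum_{r=1}^m\frac1r .$$

### 3.2 Projecting out payments

For any allocation rule $a$, put

$$L_i(v)=\min_{f\in\mathcal P}A_{i,f}(v),\qquad \alpha_i(v)=\max_{w\le v}L_i(w),\qquad u_i(v)=\sum_{w<v}\alpha_i(w),$$

$$R_g(a)=\sum_iE_g\big[t_ia_i(t)-u_i(t_i)\big].$$

**Lemma 1** *(a) Every feasible mechanism satisfies $\mathrm{Rev}_g\le R_g(a)$ for all $g\in\mathcal P$.*

*(b) If each $L_i$ is nondecreasing, the payments $p_i(t)=t_ia_i(t)-u_i(t_i)$ make $a$ feasible and ex post individually rational, with $\mathrm{Rev}_g=R_g(a)$ for all $g$.*

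*Proof* (a) For $v>w$, condition (1) gives $U_i(v)\ge U_i(w)+(v-w)L_i(w)$. We show $U_i\ge u_i$ by induction, starting from $u_i(1)=0$. Given $v>1$, choose $w<v$ with $L_i(w)=\alpha_i(v-1)$. Then $\alpha_i$ is constant on $\{w,\dots,v-1\}$, so
$$U_i(v)\ge u_i(w)+(v-w)L_i(w)=u_i(v).$$
The claim follows from $P_{i,g}(v)\le vA_{i,g}(v)-U_i(v)$.

(b) A truthful type $v$ gets $u_i(v)\ge0$ at every profile. By reporting $w$ she gets
$$u_i(w)+\min_f\,(v-w)A_{i,f}(w)\le u_i(w)+(v-w)L_i(w).$$
This is at most $u_i(v)$, because $L_i=\alpha_i$ is nondecreasing. □

Set $\alpha_i(0)=0$ and $\Delta_i(r)=\alpha_i(r)-\alpha_i(r-1)$. The $\Delta_i(r)$ are nonnegative and sum to at most one. The function
$$\pi_i(v)=v\alpha_i(v)-u_i(v)=\sum_{r\le v}r\Delta_i(r)$$
is the expected payment of type $v$ facing a random posted price with distribution $\Delta_i$. Since $\alpha_i\ge L_i$,

$$vA_{i,g}(v)-u_i(v)\ \le\ \pi_i(v)+v\big(A_{i,g}(v)-L_i(v)\big). \tag{2}$$

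The last term bounds what the seller can gain from the buyer's ambiguity aversion.

### 3.3 The guarantee of Vickrey auctions

A *Vickrey auction with random reserves* works as follows. After the bids are in, it draws a reserve $r_i\in T\cup\{\infty\}$ for each buyer and selects a highest bidder $i^*$ uniformly at random. If $t_{i^*}\ge r_{i^*}$, it sells to her at the price $\max\{r_{i^*},t_{(2)}\}$. Truthful bidding is dominant, so this is a feasible mechanism with nonnegative payments. Let $V$ be the best worst case revenue in this class.

Revenue under each prior is linear in the $n$ reserve distributions. The coefficients can be computed in polynomial time by conditioning on the two highest values and the number of ties. Hence a linear program of polynomial size finds $V$. For identical buyers, averaging the reserve distributions gives a symmetric optimum.

**Theorem 1** *For any number of buyers, with $\delta=\delta(\mathcal P)$,*
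$$W/H_m\le V\le\mathrm{OPT}\le\mathrm{LOT}\le\min\{W,\ (\delta H_m+3)V\}.$$

*Proof* Lemma 1(a) gives $\mathrm{LOT}\le W$. The *harmonic* auction sets each reserve to $r$ with probability $1/(rH_m)$. It earns at least $t_{(1)}/H_m$ at every profile, so $V\ge W/H_m$.

Fix a feasible mechanism and $g\in\mathcal P$. Apply (2) to the buyer $i^*$, and drop the term $-u_i$ for the others. This gives

$$R_g(a)\le E_g\,\pi_{i^*}(t_{i^*})+\delta E_g\,t_{(1)}+E_g\sum_{i\ne i^*}t_iA_{i,g}(t_i). \tag{3}$$

The first term is at most the revenue of the Vickrey auction with reserve distributions $\Delta_i$, with any remaining mass placed on $\infty$. The second is at most $\delta H_m$ times the revenue of the harmonic auction.

For the third term, let $t'$ be an independent copy of $t$. If $i\ne i^*$, then $t_i=\min\{t_i,\max_{j\ne i}t_j\}$. By independence, the third term is at most

$$\sum_iE\Big[A_{i,g}(t_i)\min\{t_i,\max_{j\ne i}t'_j\}\Big]=E\sum_ia_i(t)\min\{t_i,\max_{j\ne i}t'_j\}\le E\max_{i\ne j}\min\{t_i,t'_j\}.$$

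Fix $x\in T$. The probability that $t_i\ge x$ and $t'_j\ge x$ for some $i<j$ equals $\Pr_g[t_{(2)}\ge x]$. To see this, condition on the first index $i$ with $t_i\ge x$; the later coordinates of $t$ and $t'$ then have the same law. The same equality holds for $i>j$. Summing over $x$ bounds the third term by $2E_gt_{(2)}$, twice the revenue of the auction without reserves.

Mix these three auctions in the proportions $1:\delta H_m:2$. The mixture does not depend on $g$, and under every $g$ it earns at least $R_g(a)/(\delta H_m+3)$. For a lottery, also average the $\Delta_i$ over the draw. □

### 3.4 A matching lower bound

Our reductions are easier to describe with priors that have zero entries. The quantities $L_i$, $R_g$, $W$ and $\delta$ still make sense for such priors, and the next lemma restores full support. Call an allocation rule *rent-free* if $L_i(v)=0$ for all $i$ and all $v<m$. For such a rule $R_g(a)=E_g\sum_it_ia_i(t)$. We write $\mathrm{Un}(S)$ for the uniform distribution on $S$, and $\mathrm{Un}(v)$ for the point mass at $v$.

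**Lemma 2** *Let $n=2$ and $\eta=1/(6m^2)$. Replace each marginal $f^i$ by $\tilde f^i=(1-\eta)f^i+\eta\,\mathrm{Un}(T)$.*

*(a) The level of ambiguity does not increase, and $W$ and each $R_g(a)$ change by at most 1.*

*(b) If $a$ is rent-free for the original priors, some feasible mechanism for the new priors earns at least $R_g(a)-1$ under every $\tilde g$. It is ex post individually rational and has nonnegative payments. It is symmetric if $a$ is symmetric and the buyers are identical.*

*Proof* (a) Distances between marginals are multiplied by $1-\eta$. Each marginal moves by at most $\eta$ in total variation, so an expected surplus changes by at most $2m\eta$. Each $u_i$ changes pointwise by at most $m\eta$ and takes values in $[0,m]$, so its expectation changes by at most $2m\eta$. The total is at most $6m\eta\le1$.

(b) For $v<m$, let $e_i(v)\le\eta$ be the value of $L_i(v)$ under the new priors, and let $e_i(m)=0$. Put $b=m\eta$, $\kappa=1-2b$ and
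$$\tilde a_i(t)=\kappa a_i(t)+b-\kappa e_i(t_i).$$
This is an allocation rule. Its lowest winning probability equals $b$ for $v<m$ and is at least $b$ for $v=m$. Lemma 1(b) therefore applies, with payments
$$t_i\tilde a_i(t)-b(t_i-1)=\kappa t_ia_i(t)+b-\kappa t_ie_i(t_i)\ge\kappa t_ia_i(t).$$
The revenue is at least $R_g(a)-2m\eta-2bm\ge R_g(a)-1$. □

We use the following result of Guruswami and Lee (2018, Theorem 1.1). For all integers $Q,d,C\ge2$, given a $Qd$-uniform hypergraph, it is NP-hard to distinguish between these cases:

- some $d$-coloring uses every color at least $Q-1$ times on every edge;
- every $C$-coloring has a monochromatic edge.

We take $Q=C=d$. In the first case, each color then occupies at most $2d-1$ of the $d^2$ vertices of any edge.

**Theorem 2** *Fix a rational $\delta\in(0,1]$ and $\varepsilon>0$. For instances with two buyers, $\delta(\mathcal P)\le\delta$ and $m$ above any given constant, it is NP-hard to distinguish between the following cases.*

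- *Yes: some feasible, ex post individually rational mechanism with nonnegative payments has worst case revenue at least $(1-\varepsilon)\delta W$.*
- *No: every feasible mechanism has worst case revenue at most $(1+\varepsilon)W/H_m$.*

*The same holds for two identical buyers if both cases refer to symmetric mechanisms.*

*Proof* Let $d$ and $K$ be large constants. Take a hypergraph as above on the vertices $1,\dots,N$. By adding isolated vertices we may assume that $N$ is large, and $o(1)$ refers to $N\to\infty$.

*The instance.* Let $m=N^{K+1}$ and $\rho=\delta-1/N$. The types $1,\dots,d$ represent the colors, and type $d+1$ is neutral. For $j=N,\dots,N^K$, *block* $j$ consists of the types $(j-1)N+x$ with $1\le x\le N$. Such a type represents the vertex $x$. Let $e_j$ be the copy of the edge $e$ in block $j$. For each block $j$, edge $e$ and color $c$, define

$$h^c=\rho\,\mathrm{Un}(c)+(1-\rho)\,\mathrm{Un}(d+1),\qquad h^{j,e,c}=\Big(1-\frac1j\Big)h^c+\frac1j\,\mathrm{Un}(e_j).$$

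For the first assertion the priors are $g^{j,e,c}=h^{j,e,c}\times h^c$, and we call buyer 1 *active*. For the second they are $g^{j,e,c}=h^{j,e,c}\times h^{j,e,c}$, and both buyers are active. Let $\nu\in\{1,2\}$ be the number of active buyers. The instance has polynomial size.

Every marginal puts mass at least $(1-1/N)(1-\rho)\ge1-\delta$ on the neutral type, so $\delta(\mathcal P)\le\delta$. Two marginals with the same color $c$ both dominate $(1-1/N)h^c$, so their distance is at most $1/N$.

An active buyer lands in block $j$ with probability $1/j$, and her value is then between $(j-1)N$ and $jN$. Hence $E_gt_{(1)}=(\nu+o(1))N$ uniformly over the priors, and $W=(\nu+o(1))N$.

*The Yes case.* Let $\chi$ be the promised coloring. Give the good to an active buyer exactly when her type represents a vertex $x$ and her rival reports a color other than $\chi(x)$. This rule is rent-free, since that type never wins under a prior of color $\chi(x)$. It is symmetric when both buyers are active.

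Under $g=g^{j,e,c}$, at least a fraction $1-2/d$ of the vertices of $e$ have a color other than $c$. Therefore

$$R_g(a)\ge\nu\cdot\frac1j\,(j-1)N\cdot\Big(1-\frac2d\Big)\Big(1-\frac1j\Big)\rho=\Big(1-\frac2d-o(1)\Big)\delta W. \tag{4}$$

*The No case.* Let $a$ be any allocation rule, symmetric if $\nu=2$. For each block type $v$, choose a prior attaining $L_1(v)$ and give $v$ the color of that prior. Each block now carries a $d$-coloring of the hypergraph. So block $j$ contains a monochromatic edge $e_j$, of color $c$ say. Let $g_j=g^{j,e,c}$.

For $v\in e_j$, the prior attaining $L_1(v)$ has the same color as $g_j$. Thus $A_{1,g_j}(v)-L_1(v)\le1/N$. By (2) and the monotonicity of $\pi_1$,
$$vA_{1,g_j}(v)-u_1(v)\le\pi_1(jN)+j.$$
These types have total probability $1/j$. Every other type in the support contributes at most $d+1$. Buyer 2 contributes at most $d+1$ if $\nu=1$, and the same amount as buyer 1 if $\nu=2$. Hence
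$$R_{g_j}(a)\le\nu\,\pi_1(jN)/j+2d+4.$$

Let $y=\min_j\pi_1(jN)/j$. Then

$$y\sum_{j=N}^{N^K}\frac1{j+1}\le\sum_{j=N}^{N^K}\frac{\pi_1(jN)}{j(j+1)}\le\sum_{r=1}^m r\Delta_1(r)\sum_{j\ge\lceil r/N\rceil}\frac1{j(j+1)}=\sum_{r=1}^m\frac{r\Delta_1(r)}{\lceil r/N\rceil}\le N.$$

The sum on the left is $(K-1+o(1))\ln N$, while $H_m=(K+1+o(1))\ln N$. It follows that

$$\min_gR_g(a)\le\Big(\frac{K+1}{K-1}+o(1)\Big)\frac{W}{H_m}. \tag{5}$$

Finally, apply Lemma 2. Its additive errors are negligible because $W/H_m\to\infty$. For large $d$ and $K$, inequality (4) gives the Yes case, and (5) with Lemma 1(a) gives the No case. □

Theorems 1 and 2 place the approximability threshold at $(1+o(1))\delta\ln m$, unless P = NP. For $\delta=1$, it is NP-hard to tell whether the seller can extract almost the whole surplus or can barely exceed the guarantee of the harmonic auction, which ignores the priors. Both theorems apply to the program of Koçyiğit et al. (2018).

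## 4 Auction design problem with a public lottery

### 4.1 The cost of a single symmetric mechanism

With one prior, averaging mechanisms preserves feasibility, so neither public lotteries nor asymmetry among identical buyers can help. With several priors, averaging lets a misreporting buyer hedge, and the loss can be almost as large as Theorem 1 permits.

**Corollary 1** *Fix a rational $\delta\in(0,1]$ and $\varepsilon>0$. There are instances with two buyers, $\delta(\mathcal P)\le\delta$ and arbitrarily large $m$ in which $\mathrm{LOT}\ge(1-\varepsilon)\delta H_m\,\mathrm{OPT}$. There are such instances with identical buyers in which $\mathrm{OPT}\ge(\frac12-\varepsilon)\delta H_m\,\mathrm{OPT}_{\rm sym}$.*

*Proof* Use the construction of Theorem 2 with all singletons as edges. Every edge is monochromatic, so (5) holds.

For $\nu=1$, draw a color uniformly at random and use the rule of the Yes case with that constant coloring. This earns $(1-1/d-o(1))\delta W$ under every prior.

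For $\nu=2$, use the constant coloring $i$ for buyer $i$. Under every prior at least one buyer has a color different from that of the prior, which earns $(\frac12-o(1))\delta W$.

All these rules are rent-free, so Lemma 2 applies. □

For identical buyers, asymmetry thus plays the role of a coin. If subsidies are allowed, it also removes the logarithmic barrier. The restriction to symmetric mechanisms in the last assertion of Theorem 2 is therefore needed.

**Proposition 1** *For two identical buyers, with subsidies allowed, one can compute in polynomial time a feasible mechanism with worst case revenue at least $\mathrm{LOT}/6$.*

*Proof* Let $h$ range over the marginals of the priors, and let $\delta=\delta(\mathcal P)$. Comparing all pairs of marginals yields a set $S_1\subseteq T$ with $\max_hh(S_1)-\min_hh(S_1)=\delta$. Put $S_2=T\setminus S_1$, so that $\min_hh(S_1)+\min_hh(S_2)=1-\delta$.

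For nondecreasing $\alpha:T\to[0,1]$, let $\pi^\alpha(v)=v\alpha(v)-\sum_{w<v}\alpha(w)$ and
$$a_i(v,t_{-i})=\tfrac13\mathbf 1[t_{-i}\in S_i]+\tfrac16\alpha(v).$$
Each $a_i$ is at most $\frac12$, and each $L_i$ is nondecreasing. By Lemma 1(b), this rule earns at least $\frac13E_{v\sim h}[\delta v+\pi^\alpha(v)]$ under $h\times h$.

By (2), any lottery earns at most $2E_{v\sim h}[\delta v+\pi^{\bar\alpha}(v)]$, where $\bar\alpha$ averages the $\alpha_i$ over the buyers and the draw. It remains to maximize $\min_hE_{v\sim h}[\delta v+\pi^\alpha(v)]$ over $\alpha$, which is a linear program. □

### 4.2 The solution approach

We return to $n$ buyers who need not be identical, and we allow subsidies. In this subsection ties are broken in favor of the lowest index. A *top-bid* rule gives the good to the highest bidder or to nobody. Such a rule imposes no joint constraint on different buyers.

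Fix probability weights $\lambda$ on $\mathcal P$, and write $\mu=\sum_g\lambda_gg$ and $R_\lambda=\sum_g\lambda_gR_g$. The term of buyer $i$ in $R_\lambda(a)$ is

$$\sum_{v\in T}\Big[v\sum_{s\in T^{n-1}}\mu(v,s)a_i(v,s)-\mu(t_i>v)\,\alpha_i(v)\Big], \tag{6}$$

where $(v,s)$ is the profile with $t_i=v$ and $t_{-i}=s$. Let $D_v$ be the set of $s$ against which the bid $v$ of buyer $i$ is highest. These sets increase with $v$. For $f\in\mathcal P$ and $x\in[0,1]$, define

$$\beta_{v,f}(x)=\max\Big\{\sum_s\mu(v,s)z(s):\ 0\le z\le\mathbf 1_{D_v},\ \sum_sf^{-i}(s)z(s)\le x\Big\}.$$

This is the Neyman–Pearson testing problem. An optimal test $z$ fills $D_v$ in decreasing order of the likelihood ratio $\mu(v,s)/f^{-i}(s)$ and has at most one fractional entry. So $\beta_{v,f}$ is piecewise linear, with breakpoints at the cumulative $f^{-i}$-probabilities in that order. Let $\Gamma$ consist of $0$, $1$ and all these breakpoints, for all $v$ and $f$. Then $|\Gamma|\le|\mathcal P|m^n+2$.

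**Algorithm 1** For each buyer $i$, do the following.

1. By dynamic programming over the pairs $(v,x_v)$, choose $x_1\le\dots\le x_m$ in $\Gamma$ and $f_1,\dots,f_m\in\mathcal P$ to maximize
$$\sum_v\big[v\beta_{v,f_v}(x_v)-\mu(t_i>v)\,x_v\big]. \tag{7}$$
2. Let $z_v$ be the test described above that attains $\beta_{v,f_v}(x_v)$.
3. For $v=1,\dots,m$, set $a_i(v,\cdot)=(1-\theta)z_v+\theta\mathbf 1_{D_v}$, using the least $\theta\in[0,1]$ for which $L_i(v)\ge L_i(v-1)$. Here $L_i(0)=0$.

**Proposition 2** *Algorithm 1 returns a rule that maximizes $R_\lambda$ among all top-bid rules and has every $L_i$ nondecreasing. Its running time is polynomial in $m^n$ and the length of the input, including $\lambda$.*

*Proof* Given any top-bid rule, take $x_v=\alpha_i(v)$ and let $f_v$ attain $L_i(v)$. This shows that (6) is at most the maximum of (7) over nondecreasing sequences in $[0,1]$.

That maximum is attained in $\Gamma$. Indeed, fix the $f_v$ and suppose that some coordinates share a value outside $\Gamma$. The objective is affine in this common value between consecutive points of $\Gamma$. We can move these coordinates together, without decreasing the objective, until they reach $\Gamma$ or another coordinate. Each move reduces the number of distinct values outside $\Gamma$.

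In Step 3 the choice $\theta=1$ meets the requirement, since $a_i(v-1,\cdot)\le\mathbf 1_{D_v}$. The least $\theta$ is found by solving one linear inequality per prior. By continuity and induction,
$$L_i(v)=\max\Big\{L_i(v-1),\ \min_f\sum_sf^{-i}(s)z_v(s)\Big\}\le x_v.$$
Thus $\alpha_i(v)=L_i(v)\le x_v$ and $a_i(v,\cdot)\ge z_v$, so (6) is at least the optimal value of (7). The display also shows that encoding lengths do not grow from one type to the next. □

With the payments of Lemma 1(b), the resulting auction has a simple form. The highest bidder wins if her rivals' bids pass a likelihood ratio test, and with probability $\theta$ otherwise. A winner pays her bid. Every buyer receives a rebate that depends only on her own bid.

**Theorem 3** *Allow subsidies. In time polynomial in $m^n$ and the input length, one can compute*

*(a) for an ambiguity neutral seller with prior $g\in\mathcal P$, a feasible mechanism that earns at least half of the largest feasible $\mathrm{Rev}_g$;*

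*(b) for the ambiguity averse seller, a lottery over at most $|\mathcal P|$ feasible mechanisms with worst case revenue at least $\mathrm{LOT}/2$.*

*All these mechanisms are top-bid and ex post individually rational.*

*Proof* Let $\Phi(\lambda)$ be the maximum in Proposition 2. By Lemma 1(b), the output of Algorithm 1 earns $\Phi(\lambda)$ under $\mu$. The Vickrey auction without reserves is feasible and top-bid, so $E_\mu t_{(2)}\le\Phi(\lambda)$ by Lemma 1(a).

Take any feasible mechanism and cancel every allocation to a buyer other than the highest bidder. This loses at most $t_{(2)}$ in surplus and increases no $u_i$. Hence

$$\sum_g\lambda_g\mathrm{Rev}_g\le R_\lambda(a)\le\Phi(\lambda)+E_\mu t_{(2)}\le2\Phi(\lambda). \tag{8}$$

Concentrating $\lambda$ on $g$ proves (a).

For (b), let $\mathcal F$ be the set of outputs of Algorithm 1 as $\lambda$ varies. Each $x_v$ is $0$, $1$ or a sum of probabilities of one $f^{-i}$. Each $z_v$ is determined by $x_v$, $f_v$ and an ordering of $D_v$. So $\mathcal F$ is finite, and its members have polynomial encoding length, independently of $\lambda$.

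The best lottery over $\mathcal F$ solves a linear program with one variable per member of $\mathcal F$. The dual program is
$$\min\{y:\ y\ge R_\lambda(a)\ \text{for all }a\in\mathcal F,\ \ \lambda\text{ a probability vector on }\mathcal P\}=\min_\lambda\Phi(\lambda).$$
Algorithm 1 is a separation oracle for the dual. The ellipsoid method therefore solves both programs in polynomial time (Grötschel et al. 1988, Chap. 6), and a basic primal solution uses at most $|\mathcal P|$ mechanisms. Averaging (8) over any lottery gives $\mathrm{LOT}\le2\min_\lambda\Phi(\lambda)$. □

### 4.3 Limits of approximation

Lotteries and asymmetry do not make the problem easy. Buyers still compete for the good, and the priors assigned to their types must be compatible. In the next two proofs we use

$$\mathrm{loss}_g(a):=E_gt_{(1)}-R_g(a)=E_g\Big[t_{(1)}-\sum_it_ia_i(t)\Big]+\sum_iE_gu_i(t_i).$$

Both parts are nonnegative. We also use $u_i(m)\ge(m-v)L_i(v)$.

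**Theorem 4** *There is a constant $\gamma>0$ such that, for two identical buyers, it is NP-hard to distinguish between the following cases.*

- *Yes: a symmetric feasible mechanism with nonnegative payments has worst case revenue at least $(1-\gamma)W$.*
- *No: $\mathrm{LOT}\le(1-2\gamma)W$.*

*In particular, neither $\mathrm{LOT}$ nor $\mathrm{OPT}$ has a polynomial time approximation scheme unless P = NP.*

*Proof* Consider formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some $\varepsilon_0\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses (Feige 1998). Put $\gamma=\varepsilon_0/5000$.

Form the incidence graph of clauses and variables, and let $N$ be its number of nodes, which we may assume is large. A label of a clause is one of its variables, and the clause then *blocks* that variable. A label of a variable is a truth value, and the variable then blocks the clauses in which its literal is false. An edge is *bad* if its ends block each other. A satisfiable formula has a labeling with no bad edge. In the other case, every labeling makes at least a fraction $\varepsilon_0/3$ of the edges bad.

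*The instance.* Let $\Omega=\mathbb F_2^r$ with $N<2^r\le2N$. Assign distinct hyperplanes $S_x$ through the origin to the nodes $x$. Then $|S_x\setminus S_y|=|\Omega|/4$ for $x\ne y$, and $|S_x\cap S_y\cap S_z|\ge|\Omega|/8$ for all $x,y,z$.

Let $M=N^2$ and $m=N^3$. Identify $\Omega$ with the types $1,\dots,2^r$ and the nodes with the types $M+1,\dots,M+N$. The priors are $h\times h$ for the following marginals $h$.

- *Test priors.* For each edge $xy$, and for each loop $x=y$, take $\frac12\mathrm{Un}(S_x\cap S_y)+\frac14\mathrm{Un}(x)+\frac14\mathrm{Un}(y)$.
- *Label priors.* For each node $x$ and each of its labels, spread mass $\frac12$ uniformly on $\Omega\setminus S_x$. Put mass $\frac1{20}$ on each node that $x$ then blocks, and the remaining mass, at least $\frac14$, on $m$.
- *The top prior.* Put mass $3/(8N)$ on $m$ and spread the rest uniformly on $\Omega$.

The expected value of $t_{(1)}$ is $(\frac34+o(1))M$ under the test priors and the top prior, and at least $m/4$ under the label priors. So $W=(\frac34+o(1))M$. We then apply Lemma 2, whose errors are $o(M)$.

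*The Yes case.* Fix a labeling with no bad edge. Type $m$ beats all lower types and splits the good with itself. A node $x$ beats the types in $S_x$ and splits the good with itself. On each edge the good goes to a fixed end that does not block the other. At all other profiles it is unsold.

This symmetric rule is rent-free, since a node never wins under its own label prior. It has $R_g(a)\ge(\frac34-o(1))M$ under every prior.

*The No case.* Suppose $\mathrm{LOT}>(1-2\gamma)W$. Give total weight $\frac13$ each to the top prior, the loop priors and the edge priors, uniformly within each group. By Lemmas 1 and 2, some allocation rule has weighted loss at most $2\gamma M$. Its average loss in each group is then at most $6\gamma M$.

For a node $x$, the loss under the top prior is at least $\frac3{8N}\cdot\frac m2L_i(x)=\frac{3M}{16}L_i(x)$. Hence $L_i(x)\le32\gamma$.

Call $x$ *good* if, for both buyers, the average of $a_i(x,\omega)$ over $\omega\in S_x$ is at least $\frac78$. If $x$ is not good, its loop prior has loss at least $\frac14\cdot\frac18\cdot\frac M2=M/64$. So at most $384\gamma N$ nodes are not good.

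Let $x$ be good. Then $\sum_{\omega\in S_x}(1-a_i(x,\omega))\le|\Omega|/16$. Any prior $f$ other than a label prior of $x$ puts mass at least $1/(2|\Omega|)$ on each of at least $|\Omega|/8$ points of $S_x$. Thus $A_{i,f}(x)\ge\frac1{32}>32\gamma$, and $L_i(x)$ must be attained at a label prior of $x$.

Label each good clause by a minimizing prior of buyer 1, each good variable by a minimizing prior of buyer 2, and the other nodes arbitrarily. Consider a bad edge between a good clause $x$ and a good variable $y$. At the profile $(x,y)$, each buyer wins with probability at most $20\cdot32\gamma\le\frac14$. This profile has probability $\frac1{16}$ under the prior of that edge, so the loss there is at least $M/32$. Such edges therefore form a fraction at most $192\gamma$ of all edges.

All degrees are 3 or 5, so a fraction at most $1280\gamma$ of the edges has an end that is not good. In total a fraction at most $1472\gamma<\varepsilon_0/3$ of the edges is bad, a contradiction. □

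**Theorem 5** *For an ambiguity neutral seller with prior $g\in\mathcal P$ and two ambiguity averse buyers, not necessarily identical, maximizing $\mathrm{Rev}_g$ is NP-hard. It has no fully polynomial approximation scheme unless P = NP. Both claims hold with or without subsidies.*

*Proof* Given a family $\mathcal B$ of triples in a set $Y$ of size $3r$, it is NP-hard to decide whether $\mathcal B$ contains $r$ disjoint triples (Garey and Johnson 1979). We may assume that $r$ is large. Let $M=r^4$, $m=4M$ and $X=\{M+1,\dots,M+r\}$, and identify $Y$ with $\{M+1,\dots,M+3r\}$. The seller's prior has marginals
$$g^1=\tfrac12\mathrm{Un}(X)+\tfrac12\mathrm{Un}(m),\qquad g^2=\tfrac12\mathrm{Un}(Y)+\tfrac12\mathrm{Un}(m).$$
The other priors are $\mathrm{Un}(X\setminus\{x\})\times\mathrm{Un}(B)$ for $x\in X$ and $B\in\mathcal B$.

Suppose that disjoint triples $B_x$, $x\in X$, exist. At $(x,y)\in X\times Y$, give the good to buyer 2 if $y\in B_x$ and to buyer 1 otherwise. If some report is $m$, give it to a buyer who reports $m$. Leave it unsold at all other profiles. This rule is rent-free, and its loss under $g$ is at most $3r$.

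Suppose instead that no such triples exist, and that some rule has loss below $r^2/24$ under $g$. For $v\le M+3r$ the loss is at least $\frac12u_i(m)\ge ML_i(v)$, so $L_i(v)<1/(24r^2)$.

Every marginal of buyer 2 puts mass at least $1/(6r)$ on each point of some triple. Hence each $x\in X$ has a triple $B_x$ with $a_1\le\frac14$ at $(x,y)$ for all $y\in B_x$. Every marginal of buyer 1 puts mass at least $1/(6r)$ on all but at most one point of $X$. Hence each $y\in Y$ has $a_2\le\frac14$ at $(x,y)$ for all but at most one $x$.

Two of the triples $B_x$ share a point. So at some profile in $X\times Y$ the good is unsold with probability at least $\frac12$. That profile has probability $1/(12r^2)$, so the loss is at least $M/(24r^2)=r^2/24$, a contradiction.

By Lemmas 1 and 2, the optimal revenue is at least $E_gt_{(1)}-3r-1$ in the first case and at most $E_gt_{(1)}-r^2/24+1$ in the second. Revenue never exceeds $4r^4$, so a fully polynomial scheme would separate the two cases. □

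## 5 Conclusion

When the seller and the buyers are ambiguity averse over a finite set of independent priors, the approximability threshold for direct mechanisms is $(1+o(1))\delta\ln m$ for each fixed $\delta>0$, unless P = NP. A Vickrey auction with random reserves attains it. The same threshold governs symmetric mechanisms for two identical buyers, and with them the mixed integer program that motivated this work. If the seller can pay subsidies and draw the auction in public, then for a fixed number of buyers the threshold becomes a constant, larger than 1 and at most 2.

We have not determined that constant, nor whether the problem of the ambiguity neutral seller has a polynomial time approximation scheme. Our constant factor algorithms use subsidies, and it is open whether they can be avoided. Our reductions use a growing number of priors, so the complexity for a fixed number of priors also remains open.
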